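# Finite-Sample Guarantees for Permutation Tests of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit must decide whether an observed performance gap between two groups is real. DiCiccio et al. showed that Studentized permutation tests of equal AUC and equal false negative rates are asymptotically valid for fixed populations. We replace these limit theorems by a two-sided inequality that holds for every smooth metric, population, data set, sample size and level $\alpha$, with no condition on the variance. On the scale of the metric, the permutation and sampling critical values differ by $O(\log(1/\alpha)/m)$, where $m$ is the smallest group-by-label count. This gives the optimal convergence rate in the earlier theorems. It also gives a test that is valid in finite samples under the weak null, with a safety margin of optimal order. Finally, for groups with a common base rate, we find the exact threshold at which the uncorrected AUC test stops being uniformly valid.

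## 1 Introduction

Classifiers are routinely audited by comparing a metric, such as the area under the ROC curve (AUC), across groups of users. The groups usually differ in many ways, so the hypothesis of interest is the *weak* null that the metric is equal. DiCiccio et al. [1] showed that a naive permutation test fails for this hypothesis and that Studentization repairs it. Their main results (Theorems 2 and 3 of [1]) say that, for the AUC and the false negative rate, the permutation and sampling distributions merge as the samples grow and the populations stay fixed.

Real audits involve rare labels, accurate models and small significance levels. This raises two questions.

- **When can the Studentized test be trusted?** Suppose each group has $m$ positives and $M\ge m$ negatives. We show that for $M=m$ the AUC test is uniformly valid exactly when $1-\mathrm{AUC}\gg m^{-2/3}$. For a fixed AUC it is uniformly valid exactly when $m\gg\sqrt M$. Well below these thresholds its worst-case Type I error tends to one.
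- **What does a finite-sample guarantee cost?** We show that a margin of order $\log(1/\alpha)/m$ suffices for every smooth metric, and that no smaller order suffices for the AUC.

Both answers rest on Theorem 1, which treats sampling and permutation together.

Section 2 gives the setting and an example. Section 3 states the results, Section 4 discusses related work, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Background

Each observation belongs to group A or B and to a stratum $y$, usually its label. This gives $k$ *cells* $c$ of sizes $n_c\ge1$, and we put $m=\min_c n_c$. If the sizes are random, we condition on them. For a tuple $\mu=(\mu_c)$ of distributions, the gap in a metric $\theta$ is
$$\Delta(\mu)=\theta(\mu_A)-\theta(\mu_B),\qquad \mu_A=(\mu_{A,y})_y,\quad \mu_B=(\mu_{B,y})_y .$$
We consider two schemes, each with a reference tuple $P$.

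- **Sampling.** The observations are independent, and those in cell $c$ have law $P_c$.
- **Permutation.** The data are fixed, and group labels are permuted uniformly within each stratum. Here $P_{A,y}=P_{B,y}$ is the pooled empirical law of stratum $y$, so $\Delta(P)=0$.

In either scheme, $\hat P$ is the tuple of empirical laws, $\hat\Delta=\Delta(\hat P)$ and $\Delta=\Delta(P)$. We also treat *unstratified* permutations of the whole sample. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

### 2.2 An Illustrative Example

Let each group have $100$ positives and $10^6$ negatives. Every positive has score 2, except that a positive in group A has score 0 with probability $0.002$. Negatives have score 1 or 3. The probability of score 1 is $0.9$ in group B and $0.9/0.998$ in group A. Both AUCs then equal $0.9$.

With probability $0.998^{100}\approx0.82$, no score 0 is observed. The Studentized test then compares two proportions whose means are more than four standard errors apart. By a normal approximation, the one-sided 5% test rejects this true null about four times in five.

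### 2.3 Smooth Metrics

For tuples of distributions and of functions, write
$$d(\mu,\nu)=\sum_c d_{TV}(\mu_c,\nu_c),\qquad \langle h,\mu\rangle=\sum_c\int h_c\,d\mu_c,\qquad |h|_\mu^2=\sum_c\frac1{n_c}\int h_c^2\,d\mu_c .$$
Call $\theta$ *smooth* if it has jointly measurable influence functions $\psi_y(x;\mu)$, each centered under $\mu_y$, such that for all $x,y,\mu,\nu$,
$$\begin{gathered}|\psi_y(x;\mu)|\le K,\qquad |\psi_y(x;\mu)-\psi_y(x;\nu)|\le K\,d(\mu,\nu),\\ |\theta(\nu)-\theta(\mu)-\langle\psi(\mu),\nu\rangle|\le K\,d(\mu,\nu)^2 .\end{gathered}\tag{1}$$
Then $\Delta$ also satisfies (1), with $\psi_{A,y}(\cdot;\mu)=\psi_y(\cdot;\mu_A)$ and $\psi_{B,y}(\cdot;\mu)=-\psi_y(\cdot;\mu_B)$. From now on $\psi(\mu)$ denotes this tuple.

Every metric $\int h\,d\mu_{y_1}\cdots d\mu_{y_j}$ with a bounded kernel $h$ is smooth, as one sees by expanding the product measure. This covers the AUC, error rates, precision (stratify by prediction), bounded losses and Kendall's $\tau$. A function of finitely many smooth metrics is smooth if its first two derivatives are bounded.

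Let $\sigma(\mu)=|\psi(\mu)|_\mu$ and $\sigma=\sigma(P)$. A *standard error* is any function $\hat\sigma\ge0$ of $\hat P$ with
$$|\hat\sigma-\sigma(\hat P)|\le K'/m .$$
Examples are the plug-in value $\sigma(\hat P)$, DeLong's estimate [2], and the exact within-cell bootstrap estimate (see Appendix A.1). The letter $C$ denotes constants that depend only on $K,K',k$ and may change from line to line.

## 3 Permutation Tests in Finite Samples

### 3.1 Comparing the Two Distributions

**Theorem 1.** *For a smooth metric there is a constant $C_0=C_0(K,K',k)$ such that, under either scheme and for every real $z$,*
$$\mathbb P\big(\hat\Delta-\Delta>z\hat\sigma+\kappa\big)\;<\;\bar\Phi(z)\;<\;\mathbb P\big(\hat\Delta-\Delta>z\hat\sigma-\kappa\big),\qquad \kappa=\frac{C_0(1+z^2)}{m}.$$

The variance may vanish, the cell sizes may be arbitrarily unequal, and $z$ is unrestricted. The permutation statement holds for every data set. In particular, let $\alpha=\bar\Phi(z)$ and assume the weak null. Then the sampling and permutation $(1-\alpha)$-quantiles of $\hat\Delta-z\hat\sigma$ both lie in $[-\kappa,\kappa]$.

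The statistic of [1] is $S=\hat\Delta/\hat\sigma$, which we set to 0 when it is undefined.

**Corollary 2.** *Under either scheme, suppose that $\Delta=0$ and $\delta:=1/(m\sigma)\le1$. Then*
$$\sup_z|\mathbb P(S\le z)-\Phi(z)|\le C\delta,\qquad \left|\frac{\mathbb P(S>z)}{\bar\Phi(z)}-1\right|\le C\delta(1+z)^3\quad(0\le z\le\delta^{-1/3}).$$
*The same holds for unstratified permutations, with $m$ and $\sigma$ computed from the expected permuted cell sizes.*

In the setting of [1], the populations are fixed and each cell holds a positive fraction of the $n$ observations. Suppose the common AUC or false negative rate lies in $(0,1)$. Then $\delta=O(n^{-1/2})$ almost surely in both schemes; for the AUC this uses Lemma 3 below. So, for our standard errors, the distances in Theorems 2 and 3 of [1] are almost surely $O(n^{-1/2})$. Moreover, the ratio of the two tails tends to one for $0\le z=o(n^{1/6})$.

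This rate is optimal. Take two cells of size $m$ with false negative rate $1/2$. The sampling law of $S$ has an atom of mass at least $\binom{2m}{m}4^{-m}\ge1/(2\sqrt m)$ at zero. With probability $1/2$ the total number of errors is odd, and the permutation law has no mass there.

### 3.2 Comparing AUC

Let group A have $m$ positives and $M\ge m$ negatives. Let group B have $\rho m$ positives and $\rho M$ negatives, where $\rho\ge1$ is arbitrary. As in [1], the AUC is the probability that a positive scores strictly above a negative.

Consider the test that rejects when $S$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. The permutations may be stratified or unstratified, and $\hat\sigma$ may be the plug-in or DeLong estimate. For $0<\eta\le1/2$, let $\alpha^*$ be the supremum of the rejection probability over all populations with $\mathrm{AUC}_A=\mathrm{AUC}_B=1-\eta$. Define the effective sample size
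$$N=\frac{m^2\eta}{M}\,\min\left\{1,\sqrt{\frac{\eta M}{m}}\right\}.$$

**Theorem 3.**

*(a) For all such populations, $|\mathbb P(\text{reject})-\alpha|\le C/\sqrt N$, where $C$ is absolute.*

*(b) Fix $\alpha\in(0,1)$, and let $m,M,\rho,\eta$ vary with $m\to\infty$ and $\eta mM\to\infty$. Then $\alpha^*\to\alpha$ if and only if $N\to\infty$. If $N\to0$, then $\alpha^*\to1$.*

The condition $\eta mM\to\infty$ says that the expected number of misordered pairs diverges. For $M=m$ we have $N=m\eta^{3/2}$, and for fixed $\eta$ we have $N\asymp m^2/M$. These give the two thresholds in the Introduction.

### 3.3 A General Algorithm

Theorem 1 shows how to remove these failures for any smooth metric.

> **Algorithm 1: Permutation testing with a margin**
>
> 1. Given $\alpha\in(0,1/2]$, set $z=\Phi^{-1}(1-\alpha)$ and take $\kappa$ from Theorem 1.
> 2. Compute $G=\hat\Delta-z\hat\sigma$ on the data.
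> 3. Let $G_\pi$ be its value after a uniform stratified permutation $\pi$.
> 4. Reject if $\mathbb P_\pi(G_\pi\ge G-2\kappa)\le\alpha$.

**Theorem 4.**

*(a) For all cell sizes and all populations with $\Delta\le0$, Algorithm 1 rejects with probability at most $\alpha$.*

*(b) It rejects whenever $\hat\Delta>z\hat\sigma+3\kappa$. For all populations with $\sigma>0$,*
$$\big|\mathbb P(\text{reject})-\Phi(\Delta/\sigma-z)\big|\le \frac{C(1+z^2)}{m\sigma}.$$

*(c) Consider the AUC with four cells of size $m$ and the plug-in standard error. There is an absolute constant $C$ such that, for $e^{-m/C}\le\alpha\le1/2$, any test that rejects whenever*
$$\hat\Delta>z\hat\sigma+\frac{\log(1/\alpha)}{32m}$$
*has Type I error above $\alpha$ for some populations with equal AUC.*

Since $1+z^2\asymp\log(1/\alpha)$, the margin has the optimal order in both $m$ and $\alpha$. When $\alpha$ is fixed and $\sigma\asymp m^{-1/2}$, the power differs from that of the ideal Gaussian test by $O(m^{-1/2})$. Part (a) controls directional errors, and it permits a Bonferroni correction over any number of comparisons.

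We have not computed a numerical value for $C_0$. Replacing it by $\log m$ gives a fully specified test for which (a) holds once $m\ge e^{C_0}$, a bound that depends on neither $\alpha$ nor the populations. With any $\kappa\ge0$, the usual exchangeability argument gives level $\alpha$ when $P_{A,y}=P_{B,y}$ for all $y$.

## 4 Related Work

Studentized permutation tests were developed by Janssen [3] and by Chung and Romano [4, 5], on whose work [1] builds. Fogarty [6] improves their asymptotic accuracy by prepivoting. These results do not give finite-sample level under the weak null.

Relative-error bounds like that of Corollary 2 are known for the finite-population $t$-statistic [7], for Studentized two-sample U-statistics under sampling [8], and for standardized double-index permutation statistics [9]. The sampling half of the corollary is close to [8] in the case of the AUC. Its main new content is the permutation half for Studentized nonlinear metrics.

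Valid and asymptotically efficient intervals for a bounded mean are given in [10, 11, 12]. The closest recent work we know is that of Laha and Austern [13]. They obtain coupling inequalities and efficient concentration bounds for statistics satisfying bounded-difference conditions, and handle an unknown variance by spending part of the level on a confidence bound for it. The bounds in [11, 13] are numerically explicit, which ours are not. Theorem 1 instead keeps the ordinary standard error and the unadjusted normal quantile, has a margin free of the variance, and covers permutations.

The form of Theorem 1 is modeled on Tusnády's inequality for the binomial law [14]. Stein's method has been combined with exponential tilting before [15, 16, 17], and we also use the zero-bias construction [18]. Lower bounds on the Mann–Whitney variance go back to Birnbaum and Klose [19]; we prove the version we need. Our counterexamples hide a small probability mass, an idea of Bahadur and Savage [20]. We know of no earlier version of the threshold in Theorem 3.

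## 5 Conclusion

Studentization aligns the permutation and sampling critical values up to order $\log(1/\alpha)/m$ on the scale of the metric. For the AUC, this discrepancy is harmless exactly when the effective sample size $N$ is large. A margin of the same order gives a valid test at every sample size. Finding a small explicit constant for the margin, and treating nonsmooth metrics, remain open.

## Appendix

Besides classical limit theorems, we use three published facts.

- **(F1)** Martingale differences $D_j$ satisfy $\|\sum D_j\|_p^2\le(p-1)\sum\|D_j\|_p^2$ for $p\ge2$ [21].
- **(F2)** A convex function of a sample sum has no larger expectation without replacement than with replacement [22, Theorem 4]. So the Bernstein and Chernoff bounds hold in both cases.
- **(F3)** The bounded solution of $f'(v)-vf(v)=1\{v\le t\}-\Phi(t)$ satisfies $|f|\le1$ and $|f'|\le1$ [23, Lemma 2.3].

### A.1 Estimates Common to Both Schemes

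Write $\psi=\psi(P)$, $\hat\psi=\psi(\hat P)$, $\sigma_0=\sigma(\hat P)$, and
$$L=\langle\psi,\hat P\rangle,\qquad R=\hat\Delta-\Delta-L .$$

We define *moves* of the sample. Under sampling, each observation is replaced by a fresh draw at rate 1. Under permutation, each pair of observations from cells $(A,y)$ and $(B,y)$ is swapped at rate $1/(n_{A,y}+n_{B,y})$. Let $Q$ be this reversible rate kernel, let a prime denote a value after the move, and put
$$\Gamma(F_1,F_2)=\tfrac12\int(F_1'-F_1)(F_2'-F_2)\,dQ,\qquad\Gamma(F)=\Gamma(F,F).$$
Note that $\Gamma^{1/2}$ is a seminorm.

We have $\int(L'-L)\,dQ=-L$. This is immediate under sampling. Under permutation, fix a stratum and put $g=\psi_{A,y}=-\psi_{B,y}$ and $w=1/n_{A,y}+1/n_{B,y}$. The stratum contributes the difference of cell means $\bar g_A-\bar g_B$ to $L$. Swapping $x$ in A with $x'$ in B adds $w\{g(x')-g(x)\}$, and the total rate is $1/w$. The claim follows. By reversibility, for bounded $F$,
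$$\mathbb E[LF]=\mathbb E\,\Gamma(L,F).\tag{2}$$

A *block* is a cell under sampling and a stratum under permutation. Let $r\ge m$ be the size of its smallest cell. A move in the block has $d:=d(\hat P,\hat P')\le2/r$, and such moves have total rate at most $r$. Put $J(h)=\sum_c\int|h_c|\,d|\hat P'_c-\hat P_c|$. For every sample and every $h$,
$$\int d^2\,dQ\le 4k/m,\qquad\int J(h)^2\,dQ\le4|h|_{\hat P}^2+4|h|_P^2.\tag{3}$$
For the second bound, $J(h)$ is at most a sum of four terms $|h_c(x)|/n_c$, with $x$ leaving or entering cell $c$. Each observation leaves at rate at most 1, and observations enter cell $c$ with intensity at most $n_cP_c$.

**Lemma 1.** *There is a function $Y\ge1$ of the sample with $\mathbb Ee^{Y^2/C}\le2$ such that*
$$|L|\le\sigma Y+Y^2/m,\qquad |R|\le Y^2/m,\qquad|\hat\psi|_P\le\sigma+Y/m,$$
$$|\sigma_0-\sigma|+|\Gamma(L)^{1/2}-\sigma|+\Gamma(R)^{1/2}\le Y/m .$$

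*Proof.* Throughout, $p\ge2$.

*Step 1: a martingale.* Reveal the observations in the smallest cell of each block one at a time. These determine $\hat P$. Let $\mathcal F_j$ be the resulting filtration.

For a function $F$ of $\hat P$, the $j$th martingale difference is $\mathbb E[F-F^*\mid\mathcal F_j]$. Under sampling, $F^*$ is computed after resampling the $j$th observation. Under permutation, it is computed after swapping that observation with a uniform position of its stratum not revealed before step $j$. This either leaves $\hat P$ unchanged or is a move. Hence, if $\|F'-F\|_p\le t/r$ for every move at fixed positions, (F1) gives
$$\|F-\mathbb EF\|_p\le t\sqrt{kp/m}.\tag{4}$$

For the same reason, $\mu_j=\mathbb E[\hat P\mid\mathcal F_j]$ satisfies $d(\mu_{j-1},\mu_j)\le2/r$. Apply (1) to each pair $\mu_{j-1},\mu_j$. The linear terms have mean zero, so $|\mathbb ER|=|\mathbb E\hat\Delta-\Delta|\le C/m$.

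*Step 2: the influence function.* Let $\chi=\hat\psi-\psi$, and fix $c$ and $x$. Let $\mu^t$ be $\mu$ with $\mu_c$ replaced by its mixture with a point mass of weight $t$ at $x$. The sequence $\mu_j^t$ is again a martingale with the same increment bound, so $|\mathbb E\Delta(\hat P^t)-\Delta(P^t)|\le C/m$. By (1),
$$|\Delta(\mu^t)-\Delta(\mu)-t\psi_c(x;\mu)|\le Kt^2 .$$
Taking $t=m^{-1/2}$ gives $|\mathbb E\chi_c(x)|\le C/\sqrt m$. With (4), this yields
$$\|\chi_c(x)\|_p\le C\sqrt{p/m}.\tag{5}$$

The bound (5) also holds when $x$ is the observation at a fixed position. To see this, resample that observation, or swap it with a uniform position of its whole stratum. The new sample has the original law and is independent of $x$, while $\chi$ changes by at most $C/m$. Minkowski's inequality in $L^{p/2}$ now gives
$$\big\|\,|\chi|_{\hat P}+|\chi|_P\big\|_p\le C\sqrt p/m.\tag{6}$$

*Step 3: the remainder.* By (1), $|R'-R|\le J(\chi)+Kd^2$. By (5), $\|R'-R\|_p\le C\sqrt{p/m}/r$. So (4) and the bound on $\mathbb ER$ give $\|R\|_p\le Cp/m$. Also, (3) and (6) give $\|\Gamma(R)^{1/2}\|_p\le C\sqrt p/m$.

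*Step 4: linear terms.* For fixed $h$, Bernstein's inequality in each cell gives
$$\|\langle h,\hat P-P\rangle\|_p\le C\big(|h|_P\sqrt p+p\sup|h|/m\big).$$
Thus $\|L\|_p\le C(\sigma\sqrt p+p/m)$. If $|h_c|\le C|\psi_c|/m$ for all $c$, the bound is $C(\sigma\sqrt p+p/m)/m$.

This last bound applies to $|\psi|_{\hat P}^2-\sigma^2$. It also applies to $\Gamma(L)-\sigma^2$. Under sampling, the latter is half the former. Under permutation, each stratum contributes
$$\frac w2\int g^2\,d(\hat P_{A,y}+\hat P_{B,y}-2P_{A,y})-w\,\bar g_A\bar g_B,$$
and $|w\bar g_A\bar g_B|\le2K|\bar g_A|/m$.

*Step 5: the variable $Y$.* Suppose $\|F\|_p\le C(a\sqrt p+bp)$ for all $p$. By Markov's inequality, the least $v\ge0$ with $|F|\le av+bv^2$ is sub-Gaussian. Also, for $x,v\ge0$, the bound $|x^2-\sigma^2|\le\sigma v+v^2$ implies $|x-\sigma|\le2v$. Finally, $|\sigma_0-|\psi|_{\hat P}|\le|\chi|_{\hat P}$ and $|\hat\psi|_P\le\sigma+|\chi|_P$. Take $Y$ to be 1 plus a large multiple of the sum of the sub-Gaussian variables obtained from (6) and Steps 3 and 4. ∎

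Under sampling, $\|L\|_2=\sigma$, so $\|\hat\Delta-\Delta\|_2$ is within $C/m$ of $\sigma$. Applying this with $\hat P$ as the population shows that the exact within-cell bootstrap gives a standard error in our sense.

### A.2 Proof of Theorem 1

Let $z\ge0$, $s=1+z$ and $\delta=1/(m\sigma)$. For $\sigma>0$ put
$$\tilde\sigma=\max(\sigma_0,\sigma/2),\qquad U=L/\sigma,\qquad W=\{\hat\Delta-\Delta-z(\tilde\sigma-\sigma)\}/\sigma .$$

**Lemma 2.** *There is $\epsilon_0=\epsilon_0(K,k)>0$ such that, if $s\delta\le\epsilon_0$, then $\sup_t|\mathbb P(W\le t)-\Phi(t)|\le C\delta s^2$ and*
$$\mathbb P(W>z+C\delta s^2)\le(1-\delta)\bar\Phi(z),\qquad\mathbb P(W>z-C\delta s^2)\ge(1+\delta)\bar\Phi(z).$$

*Proof.* The constants below do not depend on $\epsilon_0$ once it is small.

*Step 1: increments of $W$.* By (1),
$$\big|\sigma_0'-|\hat\psi|_{\hat P'}\big|\le Cd/\sqrt m,\qquad\big||\hat\psi|_{\hat P'}^2-\sigma_0^2\big|\le KJ(\hat\psi)/m .$$
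For $u,v\ge0$ we have $|\max(u,\sigma/2)-\max(v,\sigma/2)|\le|u^2-v^2|/\sigma$. Therefore
$$|\tilde\sigma'-\tilde\sigma|\le Cd/\sqrt m+K\delta J(\hat\psi).$$
Since $\sigma\le C/\sqrt m$, we have $m^{-1/2}\le C\delta$, and hence $|\tilde\sigma'-\tilde\sigma|\le C\delta/m$. By (3) and Lemma 1, $\Gamma(\tilde\sigma)^{1/2}\le C(1+\delta Y)/m$. Also $|\hat\Delta'-\hat\Delta|\le C/m$.

Write $D=W'-W$ and $\xi=|\Gamma(U)^{1/2}-1|+\Gamma(W-U)^{1/2}$. As $z\delta\le1$, we obtain
$$|D|\le C\delta,\qquad|W-U|\le\delta(Y^2+zY),\qquad\xi\le C\delta(s+Y).\tag{7}$$
By Cauchy–Schwarz, $\Gamma(W)$ and $\Gamma(U,W)$ both equal $1+O(\xi+\xi^2)$, and
$$\int|U'-U||D|\,dQ\le2(1+\xi)^2,\qquad\int|U'-U-D||D|\,dQ\le2\xi(1+\xi).$$

*Step 2: tilting.* For $0\le\lambda\le z$, let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda W}$, and let $\mathbb P_\lambda$ have density $e^{\lambda W-\Lambda(\lambda)}$. By Lemma 1 and (7), $\lambda|W|\le2sY+2\epsilon_0Y^2$. So $\Lambda(2\lambda)\le Cs^2$ and $\Lambda(\lambda)\ge\lambda\mathbb EW\ge-Cs$.

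Cauchy–Schwarz then gives $\mathbb E_\lambda e^{Y^2/C}\le e^{Cs^2}$, and Jensen's inequality gives $\mathbb E_\lambda Y^2\le Cs^2$. Hence
$$\mathbb E_\lambda|W-U|\le C\delta s^2,\qquad\mathbb E_\lambda(\xi+\xi^2)\le C\delta s.\tag{8}$$

*Step 3: normal approximation under the tilt.* Let $V=W-\lambda$, and let $f$ be 1-Lipschitz with $|f|\le1$. Applying (2) to $F=e^{\lambda W}f(V)$ gives
$$\mathbb E_\lambda[Uf(V)]=\tfrac12\mathbb E_\lambda\int(U'-U)\{e^{\lambda D}f(V+D)-f(V)\}\,dQ .$$
The term in braces is $f(V+D)-f(V)+\lambda Df(V)+O(\delta s^2|D|)$. By Step 1 and (8),
$$\mathbb E_\lambda[Vf(V)]=\tfrac12\mathbb E_\lambda\int D\{f(V+D)-f(V)\}\,dQ+O(\delta s^2).\tag{9}$$
Taking $f=1$ shows that $\Lambda'(\lambda)=\lambda+O(\delta s^2)$.

Given the sample, draw a move from the probability measure $D^2\,dQ/(2\Gamma(W))$. Set $V^*=V+TD$, with $T$ independent and uniform on $(0,1)$. If $\Gamma(W)=0$, set $V^*=V+T\delta$. Then $|V^*-V|\le C\delta$, and the main term in (9) is $\mathbb E_\lambda[\Gamma(W)f'(V^*)]$. Thus
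$$|\mathbb E_\lambda[Vf(V)-f'(V^*)]|\le C\delta s^2 .$$
The choice $f(v)=\max(-1,\min(v,1))$ gives $\mathbb E_\lambda|V|\le2+C\delta s^2$. Since $|V^*f(V^*)-Vf(V)|\le C\delta(1+|V|)$, we may replace $Vf(V)$ by $V^*f(V^*)$ in the last display. Now (F3) bounds the Kolmogorov distance of $V^*$ from the normal law, and hence that of $V$.

In summary, there is a constant $C_1\ge2$ such that, with $\epsilon=C_1\delta s^2$,
$$|\Lambda(\lambda)-\lambda^2/2|\le\epsilon s,\qquad\mathbb E_\lambda|V|\le2+\epsilon,\qquad\sup_x|\mathbb P_\lambda(V\le x)-\Phi(x)|\le\epsilon.\tag{10}$$
The case $\lambda=0$ is the first claim of the lemma.

*Step 4: removing the tilt.* For every $x$,
$$\mathbb P(W>\lambda+x)=e^{\Lambda(\lambda)-\lambda^2}\,\mathbb E_\lambda[e^{-\lambda V}1\{V>x\}].\tag{11}$$
By (10), replacing $V$ by a standard normal $Z$ changes the expectation of a function by at most $\epsilon$ times its total variation. We use the elementary bounds
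$$2\bar\Phi(z)\le e^{-z^2/2}\le3s\bar\Phi(z),\qquad \varphi/\bar\Phi\ge s/4\ \text{ on }[z-\tfrac12,\infty).$$
Put $t=56\epsilon$, and take $\epsilon_0$ so small that $t\le s/100$.

For the upper bound, note that $e^{-zt}\le2e^{-st/4}$, by considering $z\ge1$ and $z<1$ separately. With $\lambda=z$, (11) gives
$$\mathbb P(W>z+t)\le e^{\epsilon s}\{\bar\Phi(z+t)+2\epsilon e^{-z^2/2-zt}\}\le\bar\Phi(z)e^{\epsilon s-st/4}(1+12\epsilon s)\le e^{-\epsilon s}\bar\Phi(z).$$

For the lower bound, first suppose $t\le1$. The function $h(v)=\min(e^{-zv},e^{zt/2})1\{v>-t\}$ has total variation at most $2e^{zt/2}$, and
$$\mathbb Eh(Z)\ge e^{z^2/2}\bar\Phi(z-t/2)+e^{zt/2}\varphi(1)t/2 .$$
Since $\varphi(1)t/2\ge2\epsilon$, (11) with $\lambda=z$ gives
$$\mathbb P(W>z-t)\ge e^{-\epsilon s}\bar\Phi(z-t/2)\ge e^{\epsilon s}\bar\Phi(z).$$

Now suppose $t>1$. Then $s>100$, and $\lambda=z-16t$ lies in $[0,z]$. Since $\mathbb E_\lambda|V|\le3t$, we have $\mathbb P_\lambda(|V|<6t)\ge1/2$. So (11) gives
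$$\mathbb P(W>z-22t)\ge\tfrac12e^{-\lambda^2/2-\epsilon s-6zt}\ge\tfrac12e^{-z^2/2+2zt-\epsilon s}\ge e^{\epsilon s}\bar\Phi(z).$$
As $\epsilon s\ge2\delta$ and $\delta\le1/2$, the lemma follows. ∎

We now prove Theorem 1. Replacing $\hat\sigma$ by $\sigma_0$ changes $z\hat\sigma$ by at most $K'|z|/m$, so we may take $\hat\sigma=\sigma_0$. Note that $\bar\Phi(z)\ge e^{-s^2}$.

Suppose $s\delta\le\epsilon_0$. The event $\tilde\sigma\ne\sigma_0$ forces $Y>1/(2\delta)$. Its probability is at most $2e^{-1/(C\delta^2)}$, which is less than $\delta\bar\Phi(z)$ after decreasing $\epsilon_0$. Off this event, $\hat\Delta-\Delta-z\sigma_0=\sigma(W-z)$. Since $\sigma\delta=1/m$, Lemma 2 gives both inequalities.

Suppose instead that $s\delta>\epsilon_0$ or $\sigma=0$. Then $\sigma\le Cs/m$. Outside an event of probability less than $e^{-s^2}\le\bar\Phi(z)\le1/2$, we have $Y\le Cs$. There Lemma 1 gives $|\hat\Delta-\Delta|+z\sigma_0\le Cs^2/m$. Both inequalities follow again.

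For $z<0$, apply the result to the metric $-\theta$ at $-z$, take complements, and enlarge $C_0$. ∎

### A.3 Proof of Corollary 2

We may assume that $\delta$ is small. By Lemma 1, $\mathbb P(\hat\sigma<\sigma/2)\le\beta:=Ce^{-1/(C\delta^2)}$. For $|z|\le\delta^{-1/3}$, put $h=6C_0\delta(1+z^2)$, so that $h\le1$. The margins in Theorem 1 at $z\pm h$ are at most $h\sigma/2$. Therefore
$$\bar\Phi(z+h)-\beta\le\mathbb P(S>z)\le\bar\Phi(z-h)+\beta.\tag{12}$$
This gives the uniform bound on this range, and monotonicity extends it to all $z$. The relative bound follows because $\varphi(x)/\bar\Phi(x)\le1+|x|$ and $\beta\le C\delta\bar\Phi(z)$.

Conditionally on its cell sizes, an unstratified permutation is a stratified one with the same $P$. By (F2), all sizes are within a factor of two of their means, except with probability $Ce^{-m/C}\le Ce^{-1/(C\delta^2)}$. For such sizes, $\delta$ changes by a bounded factor. So (12) holds with larger constants in $h$ and $\beta$. ∎

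### A.4 Proof of Theorem 3

**Lemma 3.** *Let $X,Y$ be independent scores and $\eta=\min\{\mathbb P(X>Y),\mathbb P(X\le Y)\}$. Let $v_+$ and $v_-$ be the variances of $\mathbb P(X>Y\mid X)$ and $\mathbb P(X>Y\mid Y)$. For $m\le M$,*
$$\frac{v_+}m+\frac{v_-}M\ge\frac1{16}\min\left\{\frac\eta M,\frac{\eta^{3/2}}{\sqrt{mM}}\right\}.$$

*Proof.* Let $h(X,Y)$ be the indicator of the less likely event, and put $f(x)=\mathbb Eh(x,Y)$ and $g(y)=\mathbb Eh(X,y)$. The sets $\{y:h(x,y)=1\}$ are nested, so
$$h(x,y)h(x',y')\{1-h(x,y')\}\{1-h(x',y)\}=0 .$$
Take expectations over independent copies. The product of all four values of $h$ has mean at least $\eta^4$, by Jensen's inequality. Hence $\eta^2+\eta^4\le2\mathbb E[hfg]$. Centering $f$ and $g$ and using Cauchy–Schwarz gives
$$\mathbb E[hfg]\le\eta^3+\eta(v_++v_-)+\sqrt{\eta v_+v_-}.$$
Thus $\eta(v_++v_-)+\sqrt{\eta v_+v_-}\ge\eta^2(1-\eta)^2/2\ge\eta^2/8$. So either $v_++v_-\ge\eta/16$ or $\sqrt{v_+v_-}\ge\eta^{3/2}/16$. Use $m\le M$ in the first case and the AM–GM inequality in the second. ∎

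**Part (a).** We may assume that $N$ is large. Under sampling, Lemma 3 gives $m^2\sigma^2\ge N/16$.

The empirical AUC of group B is an average of means of $\rho m$ independent indicators, so its variance is at most $\eta/m$. It is therefore within $\eta/2$ of $1-\eta$, except with probability $4/(m\eta)\le4/N$. Group B contains at least a quarter of all positive–negative pairs. So on this event the pooled AUC lies in $[\eta/8,1-\eta/8]$, and Lemma 3 gives $m^2\sigma^2\ge N/C$ under permutation.

The expected unstratified cell sizes equal the observed ones. By Corollary 2, on the same event, either permutation quantile lies between the normal quantiles of orders $1-\alpha\pm C/\sqrt N$ (read as infinite outside $(0,1)$). The sampling half of the corollary completes the proof.

**Part (b).** Sufficiency follows from (a). For the other claims we construct populations.

*The populations.* Put $(a,b)=(1,\eta)$ if $\eta M\ge m/4$, and $(a,b)=(\sqrt{\eta M/m},\sqrt{\eta m/M})$ otherwise. Then $ab=\eta$, $b\le1/2$, and either $a=1$ or $a<1/2$. Also $am\to\infty$ and $bM\to\infty$. Define
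$$\tau^2=\Big(1+\frac1\rho\Big)\eta^2\Big(\frac{1-a}{am}+\frac{1-b}{bM}\Big).$$
In both cases $m^2\tau^2\asymp N$ and $\tau=o(\eta)$.

In group B, a positive scores 2 with probability $a$ and 4 otherwise. A negative scores 3 with probability $b$ and 1 otherwise. In group A, a positive scores 0 with probability $q$ and is otherwise drawn as in B. Its negatives use $b_A$ in place of $b$, where
$$(1-q)(1-ab_A)=1-\eta .$$
Both AUCs equal $1-\eta$. We will take $q=o(\eta)$, so that $b_A/b\to1$.

*The statistic.* Consider one group, observed or permuted, with cell sizes $n_\pm$. Let $p$ be its fraction of zeros among positives, $\hat a$ its fraction of 2s among the other positives, and $\hat b$ its fraction of 3s among negatives. Its empirical AUC is $(1-p)(1-\hat a\hat b)$. Its plug-in variance is
$$\frac{(1-p)\hat a(1-\hat a)\hat b^2+p(1-p)(1-\hat a\hat b)^2}{n_+}+\frac{(1-p)^2\hat a^2\hat b(1-\hat b)}{n_-}.\tag{13}$$
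DeLong's estimate differs by a factor $1+o(1)$.

Condition on the number $j\in\{0,1\}$ of observed zeros. Under permutation, condition also on the group receiving the zero and on the cell sizes, which are $1+o_P(1)$ times the original ones. The counts of 2s and 3s are then binomial under sampling and hypergeometric under permutation, and the two strata are independent. Their variances diverge, except that $\hat a\equiv1$ when $a=1$.

Hence $\hat a/a\to1$ and $\hat b/b\to1$ in probability in each group. By the binomial and hypergeometric central limit theorems and the delta method,
$$(\hat a_B\hat b_B-\hat a_A\hat b_A-\omega)/\tau\Rightarrow Z .\tag{14}$$
Here $\omega=\eta-ab_A=(1-\eta)q/(1-q)$ under sampling. Under permutation $\omega=0$, and the convergence is conditional on the data, in probability. In particular, when $j=0$, the permutation quantile tends to $z=\Phi^{-1}(1-\alpha)$.

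*The case $N\to0$.* Choose $q$ with $\tau\ll q\ll\min(1/m,\eta)$. Then $\mathbb P(j=0)\to1$. By (13) and (14), $\hat\sigma/\tau\to1$ and $S\to\infty$ in probability. Hence $\alpha^*\to1$.

*The remaining case.* If $N\not\to\infty$ and no subsequence has $N\to0$, pass to a subsequence along which
$$\frac{1-\eta}{m\tau}\to u\in(0,\infty),\qquad\frac1{1+\rho}\to\gamma\in[0,\tfrac12].$$
Take $q=\lambda/m$ with $\lambda>0$ fixed, and put $u'=u\gamma/(1-\gamma)$. By (13) and (14), given $j$,
$$S\Rightarrow\frac{Z+u(\lambda-j)}{\sqrt{1+ju^2}} .$$
Define $H_x(v)=\bar\Phi(x\sqrt{1+v^2}-v)$. When $j=1$, a permutation sends the zero to group A with probability tending to $\gamma$. So the permutation quantile tends to the unique $x$ satisfying
$$\gamma H_x(-u)+(1-\gamma)H_x(u')=\alpha.\tag{15}$$
The number of zeros is asymptotically Poisson with mean $\lambda$. Keeping only $j=0$ and $j=1$ gives
$$\begin{aligned}\liminf\alpha^*&\ge e^{-\lambda}\bar\Phi(z-\lambda u)+\lambda e^{-\lambda}\bar\Phi\big(x\sqrt{1+u^2}+u-\lambda u\big)\\&=\alpha+\lambda\{u\varphi(z)-\alpha+H_x(-u)\}+O(\lambda^2).\end{aligned}$$

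It remains to show that the term in braces is positive. With $t=\sqrt{1+v^2}-zv$, differentiation gives
$$H_z'(v)=\varphi(z)\,\frac{t\,e^{(1-t^2)/2}}{\sqrt{1+v^2}}<\varphi(z)\qquad(v\ne0),$$
because $te^{(1-t^2)/2}\le1$. Also $H_z(0)=\alpha$.

- If $x\le z$, then $H_x(-u)\ge H_z(-u)>\alpha-u\varphi(z)$.
- If $x>z$, then $\gamma>0$ and $H_x(u')<H_z(u')<\alpha+u'\varphi(z)$. Substituting into (15) and using $(1-\gamma)u'=\gamma u$ again gives $H_x(-u)>\alpha-u\varphi(z)$.

A small $\lambda$ therefore gives $\liminf\alpha^*>\alpha$ along the subsequence. ∎

### A.5 Proof of Theorem 4

By the permutation half of Theorem 1, every data set satisfies
$$\mathbb P_\pi(G_\pi>\kappa)<\alpha<\mathbb P_\pi(G_\pi>-\kappa).$$
Therefore
$$\{G>3\kappa\}\subseteq\{\text{reject}\}\subseteq\{G>\kappa\}.$$
If $\Delta\le0$, the sampling half gives $\mathbb P(G>\kappa)<\alpha$. This proves (a) and the first claim of (b).

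The power bound is trivial when $s\delta>\epsilon_0$. Otherwise $G=\Delta+\sigma(W-z)+O(z/m)$ outside an event of probability at most $\delta$. The bound then follows from the inclusions above and the first claim of Lemma 2.

For (c), put $\eta=\log(1/\alpha)/(4m)$, which is as small as we wish when $C$ is large. Use the populations of Appendix A.4 with $a=b=\sqrt\eta$, $q=\eta$ and $b_A=0$. With probability $(1-\eta)^m\ge e^{-2\eta m}=\sqrt\alpha$, no zero appears. Group A then has empirical AUC 1 and estimated variance 0.

Since $m\sqrt\eta\ge(\log2)/(4\sqrt\eta)$ is large, Chebyshev's inequality puts both $\hat a_B$ and $\hat b_B$ in $[\sqrt\eta/2,3\sqrt\eta/2]$ with probability at least $3/4$. This event is independent of group A.

On both events, $\hat\Delta\ge\eta/4$, and (13) gives $\hat\sigma^2\le7\eta^{3/2}/m$. Since $z^2\le2\log(1/\alpha)=8m\eta$, we get $z\hat\sigma\le8\eta^{5/4}<\eta/8$. Hence
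$$\mathbb P\Big(\hat\Delta>z\hat\sigma+\frac{\log(1/\alpha)}{32m}\Big)\ge\tfrac34\sqrt\alpha>\alpha ,$$
where the last step uses $\alpha\le1/2$. ∎
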